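# On the Differentiability of Minibatch Losses for Neural Networks with Bias Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a ReLU program is non-differentiable at a given point is NP-hard. Lee, Park, and Aiken found an exception: if a neural network has a bias parameter at every neuron and is evaluated on *one* input, backpropagation decides the question. Training, however, uses a loss over many inputs, whose non-differentiabilities can cancel. We ask which cancellations are possible and how hard they are to detect.

For a class that contains all ReLU networks with bias parameters and all fully-connected networks, we prove that kinks cancel only if their pre-activations have identical directional derivatives. At every depth and batch size, this gives an exact criterion for differentiability, a deterministic polynomial-time test, and a randomized test using two forward-mode passes. It also shows that automatic differentiation returns the derivative whenever one exists. For arbitrary networks with bias parameters, further cancellations occur, and we give a quasi-polynomial test.

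We then allow each bias of a ReLU network to serve $r$ neurons. With $k$ inputs, the problem is in P if $r=1$ or $rk\le3$, and is NP-complete otherwise. It is also NP-complete for single-channel convolutional networks with three ReLU layers.

## 1 Introduction

Automatic differentiation (AD) returns a vector at every parameter of a neural network, whether or not a derivative exists there. This vector is the derivative almost everywhere (Bolte & Pauwels, 2020; Lee et al., 2020). At a particular point, however, it is NP-hard even to decide whether a ReLU program is non-differentiable (Bolte et al., 2023).

Lee et al. (2023) showed that bias parameters remove this difficulty. Suppose that every neuron has its own bias and that the network is evaluated on a single input. Then the network is non-differentiable exactly when some neuron sits at a kink and receives a nonzero value in backpropagation. At all other parameters, AD returns the derivative. They note that their proofs do not readily extend to several inputs.

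With several inputs, kinks can cancel, and they can do so in two ways. For the first, consider
$$\mathrm{ReLU}\big(a_2\,\mathrm{ReLU}(a_1x+b_1)+b_2\big)$$
with inputs $1,2$ and targets $1,-1$. At $(a_1,b_1,a_2,b_2)=(0,-1,1,0)$, neither squared error is differentiable. Their sum is locally $2\,\mathrm{ReLU}(b_2)^2+2$, which is differentiable. Here the two inputs produce the *same* kink with opposite coefficients.

For the second, let $\sigma(t)=\min\{\max\{t,0\},1\}$, a rescaled ReLU6, and consider
$$\sigma\big(\sigma(x+b_1)-(x'+b_2)+b_3\big) \tag{1}$$
on the inputs $(x,x')=(x,\sigma(x))$ for $x=0,1,\frac12,-1$. For small $b_1$, the four values of $\sigma(x+b_1)-x'$ are $\max\{b_1,0\}$, $\min\{b_1,0\}$, $b_1$, and $0$. The first two are always a permutation of the last two. So the four outputs, summed with signs $+,+,-,-$, vanish near $b=0$. Here four *different* kinks cancel, and their pairing depends on the direction of the perturbation.

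A deep network has exponentially many activation patterns on which such pairings might differ. This leads to our questions: which kinks of a minibatch loss can cancel, and do bias parameters still make differentiability easy to decide?

**Summary of results.** Our first results (Section 3) concern networks in which each neuron has its own bias. Depth and batch size are unrestricted, and we assume nothing about the data or the parameter.

- For *tame* networks, which include all such ReLU networks and all fully-connected networks, only the first kind of cancellation exists. This gives a necessary and sufficient condition for differentiability.
- For tame networks, AD returns the derivative of the loss wherever it exists, whatever values AD uses at kinks.
- The condition can be checked in deterministic polynomial time, or by a randomized test with two forward-mode passes.
- Without tameness, differentiability is decidable in quasi-polynomial time, and in polynomial time for each fixed batch size.

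Our remaining results (Section 4) concern biases shared among neurons.

- We determine the complexity for ReLU networks at every batch size and every degree of sharing. Two inputs and two neurons per bias already give NP-completeness.
- The problem is NP-complete for ordinary convolutional networks on one input, with parameters in $\{-1,0,1\}$.

**Organization.** Section 2 gives the setup, and Sections 3 and 4 state the results. Sections 5–7 contain related work and discussion. All proofs are in the appendix.

## 2 Problem Setup

### 2.1 Neural Networks and Minibatch Losses

We write $[n]=\{1,\dots,n\}$ and use the networks of Lee et al. (2023). Given an input $x$ and parameters $w=(w_1,\dots,w_L)\in\mathbb R^W$, put $z_0=x$ and
$$y_l=\tau_l(z_{l-1},w_l),\qquad z_{l,i}=\sigma_{l,i}(y_{l,i}).$$
Each pre-activation function $\tau_l$ is analytic. Each activation function $\sigma_{l,i}$ is continuous and piecewise-analytic: $\mathbb R$ splits into finitely many intervals, on each of which it agrees with a function analytic on $\mathbb R$. A *kink* is a point at which its left and right derivatives differ. The total number of neurons is $N$.

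**Definition 2.1.** A network has *$r$-shared biases* if $w_l=(u_l,b_l)$ and
$$\tau_{l,i}(x,w_l)=f_{l,i}(x,u_l)+b_{l,\pi_l(i)}$$
for all $l,i$, where each entry of $b_l$ is used by at least one and at most $r$ neurons. If $r=1$, the network *has bias parameters*.

For inputs $x_1,\dots,x_k$ and a real-valued analytic $\ell$, the *minibatch loss* is
$$F(w)=\ell\big(z_L(w;x_1),\dots,z_L(w;x_k)\big).$$
A *unit* $\nu=(l,i,s)$ is a neuron together with an input. We write $y_\nu=y_{l,i}(\cdot\,;x_s)$ and $z_\nu=z_{l,i}(\cdot\,;x_s)$.

From now on we fix $w$. Let $\alpha_\nu$ and $\beta_\nu$ be the left and right derivatives of $\sigma_{l,i}$ at $y_\nu(w)$. The unit is *kinked* if $\alpha_\nu\ne\beta_\nu$.

### 2.2 Automatic Differentiation

AD applies the chain rule with a function $D^{\mathrm{AD}}\sigma_{l,i}$ in place of the derivative of $\sigma_{l,i}$. This function equals the derivative away from the kinks and is arbitrary at them. We write
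$$\lambda_\nu=D^{\mathrm{AD}}\sigma_{l,i}(y_\nu(w)),$$
and $D^{\mathrm{AD}}F(w)$ for the output of AD. The *adjoint* $g_\nu$ is the partial derivative of $F$ with respect to $z_\nu$ that reverse-mode AD computes.

### 2.3 Tangents and Twins

The *tangent* of $y_\nu$ is its one-sided directional derivative
$$Y_\nu(v)=\lim_{t\downarrow0}\frac{y_\nu(w+tv)-y_\nu(w)}{t}.$$
It is a piecewise-linear function of $v\in\mathbb R^W$, possibly with exponentially many pieces.

**Definition 2.2.** Two kinked units are *twins* if their tangents are equal as functions. For a twin class $C$, we write $Y_C$ for the common tangent.

### 2.4 The Decision Problem

The *local data* of $F$ at $w$ consist of the Jacobians of all $\tau_l$ on all inputs, the slopes $\alpha_\nu,\beta_\nu$, and the gradient of $\ell$. The problem **NonDiff** asks, given rational local data, whether $F$ is non-differentiable at $w$. For rational networks with fully-connected or convolutional layers, piecewise-linear activations, and squared loss, the local data are computable in polynomial time.

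## 3 Differentiability of Minibatch Losses for Neural Networks with Bias Parameters

We first define the class on which the second kind of cancellation is impossible. We call $\tau_{l,i}$ *linear in its parameters* if $\tau_{l,i}(x,w_l)=\langle\psi(x),w_l\rangle$ for some $\psi$.

**Definition 3.1.** A network with bias parameters is *tame* if at least one of the following holds.

- **(A)** No kink has left and right derivatives summing to zero, and $\tau_{l,i}$ is linear in its parameters whenever $\sigma_{l,i}$ has more than one kink.
- **(B)** Every layer is fully connected: $\tau_l(x,(A,b))=Ax+b$.

Condition (A) allows ReLU, LeakyReLU, and SELU after arbitrary analytic layers. It also allows ReLU6, HardTanh, and HardSigmoid after fully-connected ones. Condition (B) allows all activation functions.

### 3.1 Characterization of the Non-Differentiable Set

Our main structural result says that distinct kinks satisfy no linear relation.

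**Theorem 3.2.** *For a tame network, any minibatch, and any $w$, the functions $|Y_C|$, one for each twin class, are linearly independent modulo linear functions.*

This determines exactly where the loss is differentiable.

**Theorem 3.3.** *For a tame network, any minibatch, and any $w$, the following are equivalent.*

- *$F$ is differentiable at $w$.*
- *$\sum_{\nu\in C}g_\nu=0$ for every twin class $C$.*

When $k=1$, every class is a singleton, and this is the criterion of Lee et al. (2023, Theorem 3.5).

The two simplest extensions of their criterion are false. Testing each input separately fails on the first example of Section 1. Summing the adjoints of a neuron over the whole batch fails on
$$\mathrm{ReLU}(b-a)-2\,\mathrm{ReLU}(b)+\mathrm{ReLU}(b+a) \tag{2}$$
at $a=b=0$, where the sum is zero but the function is non-differentiable.

We sketch the proof of Theorem 3.2. Varying a bias shows that a relation among the $|Y_C|$ forces a signed collection of points, each moving with $v$, to cancel at every $v$. As one bias varies, each point traces a line with at most one bend. Tameness forces each bend to be cancelled by bends of the same shape at the same place. We record that place in an extra coordinate and repeat with the preceding bias. After all biases are removed, the points move linearly, and then only identical points can cancel.

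### 3.2 Characterization of the Incorrect Set

The *incorrect set* consists of the parameters at which $F$ is differentiable but AD returns something other than $DF(w)$. For tame networks it is empty.

**Theorem 3.4.** *For a tame network, any minibatch, and any choice of $D^{\mathrm{AD}}\sigma_{l,i}$ at the kinks, $D^{\mathrm{AD}}F(w)=DF(w)$ whenever $F$ is differentiable at $w$.*

This covers, for example, the common rule that assigns the value $0$ to both kinks of ReLU6.

Tameness cannot be dropped from these theorems. Example (1) has bias parameters but violates Theorems 3.2 and 3.3. With the same $\sigma$, the loss $\sigma(b)+\sigma(1+b)$ equals $1+b$ near $0$, while AD returns $0$ under the rule just mentioned.

### 3.3 Algorithms for Deciding Differentiability

Theorem 3.2 also lets us recognize twins: tangents may be compared as formal expressions, with $|\cdot|$ treated as an uninterpreted symbol. We may even replace $|\cdot|$ by a random function, as follows.

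1. Draw $v$ uniformly from $[M]^W$. Run forward-mode AD in direction $v$, using the slope $(\alpha_\nu+\beta_\nu)/2$ at each unit.
2. Repeat the pass with one change. When a kinked unit of layer $l$ receives the number $t$, add $\frac{\beta_\nu-\alpha_\nu}{2}\,h(l,t)$ to its output. The value $h(l,t)$ is drawn uniformly from $[M]$ on first use and then stored.
3. Report "differentiable" if and only if the two passes give the same result.

**Theorem 3.5.** *For tame networks, NonDiff is decidable in deterministic polynomial time, with the batch size part of the input. The test above is always correct if $F$ is differentiable at $w$. Otherwise it errs with probability at most $(kN)^2/M$.*

Apart from its two passes, the test needs at most $kN$ dictionary lookups.

Without tameness, we must also detect cancellations like the one in (1). This is possible without enumerating activation patterns.

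**Theorem 3.6.** *For arbitrary networks with bias parameters, NonDiff is decidable in deterministic time $S^{O(1+\log k)}$, where $S$ is the size of the local data.*

Hence NonDiff is not NP-hard for networks with bias parameters, unless every problem in NP has a quasi-polynomial algorithm. The proof again removes one bias at a time. Each removal creates several subproblems, and we arrange that at most one of them keeps more than two thirds of the points.

## 4 Differentiability of Minibatch Losses for Neural Networks with Shared Bias Parameters

In a minibatch, each bias is already used $k$ times. One might therefore expect sharing among neurons to be equally harmless. The next theorem shows where this expectation fails.

### 4.1 Dichotomy for ReLU Networks

**Theorem 4.1.** *Fix $r,k\ge1$. For ReLU networks with $r$-shared biases and batch size $k$, NonDiff is in P if $r=1$ or $rk\le3$, and is NP-complete otherwise. Hardness holds with five affine layers, squared loss, and $w=0$.*

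The two uses of a bias differ in what later layers can see. Copies of a neuron on different inputs meet only in the loss. Two neurons on the same input can be combined by the next layer, and our reduction uses this to turn an inequality into an identity.

### 4.2 Hardness for Convolutional Networks

The networks behind Theorem 4.1 have fixed weights. Hardness persists for a standard architecture in which every weight is a parameter.

**Theorem 4.2.** *NonDiff is NP-complete for networks consisting of three one-dimensional, single-channel, strided convolutional layers with ReLU, followed by a linear output layer. This holds when all weights and biases are parameters, $w\in\{-1,0,1\}^W$, and $F$ is the squared loss on one input with integer entries in $[-4,4]$.*

In particular, the hard parameters are representable in every number format that contains $0$ and $\pm1$. If each position is given its own bias while the kernels stay shared, the same architecture is tame and Theorem 3.5 applies.

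## 5 Related Work

The closest work is Lee et al. (2023), which treats one input and suggests multiple inputs as future work. We take from it the model and the idea of exposing a kink by varying its bias. Park et al. (2024) prove that, with shared biases and any batch size, AD returns a Clarke subderivative if it uses suitably chosen one-sided derivatives. Their result concerns what AD returns, while ours determines whether a derivative exists. Theorem 3.4 also needs no condition on the values used at kinks.

Earlier efficient tests at non-smooth points restrict the depth or assume a qualification. Griewank & Walther (2016) assume linear independence of the active kinks' normals. Yun et al. (2019) and Tian & So (2023) test stationarity of two-layer networks under general position and a span qualification, respectively. For one hidden layer, Theorem 3.2 reduces to the familiar independence of ReLUs on distinct hyperplanes; see also the zero test of Froese et al. (2024, Lemma 15). To our knowledge, no polynomial-time test for differentiability of minibatch losses was known at arbitrary depth without a qualification.

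On the hardness side, Bolte et al. (2023) treat ReLU programs whose gates need not have free biases. Tian & So (2023) prove hardness of stationarity testing for convolutional networks with max-pooling, and Ye (2026) studies the parameterized complexity of stationarity testing for shallow convolutional losses. Theorem 4.2 concerns differentiability and uses no pooling.

We borrow three techniques. The expansion in absolute values is the piecewise linearization of Griewank (2013). Testing equality of expressions by interpreting their symbols randomly follows Gulwani & Necula (2004). Encoding cuts in the sign of a ReLU function is as in Froese et al. (2024).

## 6 Discussion

**Connections to Bertoin et al. (2021).** That work studies the parameters at which the output of AD depends on $D^{\mathrm{AD}}\mathrm{ReLU}(0)$. On a minibatch, such comparisons can miss non-differentiability: for (2), AD returns zero under every choice. Our test detects (2) because its modification depends on the number arriving at each kink.

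**Extensions.** For ReLU networks with bias parameters, the proofs are unchanged if a layer reads the activations of all earlier layers. Theorems 3.2–3.6 therefore allow such skip connections.

**Limitations.** We do not know whether the quasi-polynomial bound of Theorem 3.6 can be made polynomial. Our algorithms use exact arithmetic, and we do not treat non-pointwise activations such as max-pooling. The hardness results concern worst-case parameters at which many units are kinked.

## 7 Conclusion

For ReLU networks with bias parameters and for fully-connected networks, the kinks of a minibatch loss cancel only when they are identical to first order. Differentiability can therefore be decided efficiently at any depth and batch size, and AD computes the derivative whenever it exists. Sharing each bias between two neurons already makes the decision problem NP-complete on two inputs.

---

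## A Formal Setup

In this section biases may be shared. We write a direction as $v=(u,b)$, naming its coordinates after the parameters they perturb. Let $b_\nu$ be the bias coordinate used by $\nu$, and let $\mathcal K$ be the set of kinked units. Put
$$m_\nu=\tfrac12(\alpha_\nu+\beta_\nu),\qquad J_\nu=\tfrac12(\beta_\nu-\alpha_\nu),\qquad \varphi_\nu(t)=m_\nu t+J_\nu|t|.$$

### A.1 Tangents

**Lemma A.1.** *The tangents $Y_\nu,Z_\nu,\Phi$ of $y_\nu,z_\nu,F$ exist and satisfy*
$$Y_\nu=b_\nu+P_\nu,\qquad Z_\nu=\varphi_\nu(Y_\nu). \tag{3}$$
*For $\nu$ in layer $l$, the function $P_\nu$ is a linear combination of the coordinates of $u_l$ and of the $Z_\mu$ in layer $l-1$ on the same input. The function $\Phi$ is a linear combination of the $Z_\mu$ in layer $L$. All these coefficients are entries of the local data. Moreover, $F$ is differentiable at $w$ if and only if $\Phi$ is linear, and then $\Phi(v)=DF(w)v$.*

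*Proof.* Each of $\tau_l$, $\sigma_{l,i}$, and $\ell$ has at every point an expansion $f(x+v)=f(x)+f'(v)+o(\|v\|)$ with $f'$ positively homogeneous and Lipschitz. Here $f'$ is the derivative for $\tau_l$ and $\ell$, and is $\varphi_\nu$ for $\sigma_{l,i}$ at $y_\nu(w)$. Such expansions compose. This gives (3) and $F(w+v)=F(w)+\Phi(v)+o(\|v\|)$, which implies the last claim. ∎

We record two consequences of (3). First, $Y_\nu$ is a linear combination of coordinates and of the $|Y_C|$ from earlier layers. Second, $Y_\nu$ depends on $b_\nu$ but on no other bias of the same or a later layer. In particular, twins use the same bias.

**Lemma A.2.** *For any values used by AD at the kinks,*
$$\Phi(v)=D^{\mathrm{AD}}F(w)\,v+\sum_{\nu\in\mathcal K}g_\nu\big(J_\nu|Y_\nu(v)|+(m_\nu-\lambda_\nu)Y_\nu(v)\big).$$

*Proof.* Write $Z_\nu=\lambda_\nu Y_\nu+e_\nu$. Then $e_\nu$ is the expression in parentheses, and it vanishes for $\nu\notin\mathcal K$. If the $e_\nu$ are regarded as additional variables, (3) becomes the linear computation performed by AD, with $e_\nu$ added at $z_\nu$. Its output has coefficient $D^{\mathrm{AD}}F(w)$ on $v$ and coefficient $g_\nu$ on $e_\nu$. ∎

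### A.2 Cancelling Families

Let $\delta_q$ denote the unit point mass at $q$.

**Definition A.3.** A *family* is a finite list of terms $(c_t,G_t)$, where $c_t\in\mathbb R$ and the $G_t$ are continuous maps between the same two Euclidean spaces. It *cancels at $v$* if $\sum_tc_t\delta_{G_t(v)}=0$, and it *cancels* if it does so at every $v$. It *cancels trivially* if $\sum_{t:\,G_t=G}c_t=0$ for every map $G$.

A family that cancels trivially cancels. Cancelling at $v$ is equivalent to $\sum_tc_t\chi(G_t(v))=0$ for all continuous real-valued $\chi$. Hence the set of points at which a family cancels is closed.

**Lemma A.4.** *The function $\sum_{\nu\in\mathcal K}c_\nu|Y_\nu|$ is linear if and only if, for every bias coordinate $b$, the family $(c_\nu,P_\nu)$ over the kinked units using $b$ cancels.*

*Proof.* If the family for $b$ cancels, its terms $c_\nu|b+P_\nu|$ sum to zero. This proves sufficiency.

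For necessity, go through the layers from last to first. When we reach the layer of $b$, the terms from later layers are known to sum to zero. Among the remaining terms, only those using $b$ depend on $b$. Fix all other coordinates of $v$. As a function of $b$, the sum changes slope at $b=-q$ by $2\sum c_\nu$, taken over the kinked units that use $b$ and have $P_\nu(v)=q$. By linearity this is zero for every $q$. ∎

## B Independence of Kinks

In Appendices B and C.2, the network has bias parameters. Number the neurons $1,\dots,N$ in order of layers. Write $b_j$ for the bias of neuron $j$, and $(j,s)$ for its unit on input $x_s$.

### B.1 Lemmas (Basic)

A *$j$-map* is a map of the form
$$G(u,b_1,\dots,b_j)=Bu+\sum_{i\le j}a_iZ_{i,s},$$
where $s$ is a single input, $B$ is a matrix, and the $a_i$ are vectors. We regard $s$, $B$, and the $a_i$ as part of its description. A *$j$-family* is a family of $j$-maps, in which different terms may use different inputs. Note that $P_{j,s}$ is a $(j-1)$-map.

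Consider a $j$-family with $j\ge1$. Each of its maps can be written as
$$G_t=R_t+a_t\,\varphi_t(b_j+P_t). \tag{4}$$
Here $\varphi_t$, $P_t$, and the slopes $\alpha_t,\beta_t$ belong to neuron $j$ on the input of term $t$. The vector $a_t$ is that neuron's coefficient, and $R_t$ is a $(j-1)$-map.

The term has left and right *directions* $d_t^-=\alpha_ta_t$ and $d_t^+=\beta_ta_t$. It is *bent* if these differ and *straight* otherwise. For each vector $d$, define the following $(j-1)$-families.

- $\mathcal V_d$ contains $(c_t,(P_t,R_t))$ for each bent $t$ with $d_t^+=d$, and $(-c_t,(P_t,R_t))$ for each bent $t$ with $d_t^-=d$.
- $\mathcal E_d^{\pm}$ contains $(c_t,R_t+dP_t)$ for each $t$ with $d_t^\pm=d$.

**Lemma B.1.** *If the $j$-family cancels, then all $\mathcal V_d$, $\mathcal E_d^-$, and $\mathcal E_d^+$ cancel. Conversely, it cancels if, for each $d$, the family $\mathcal V_d$ and at least one of $\mathcal E_d^-,\mathcal E_d^+$ cancel.*

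*Proof.* Fix $v'=(u,b_1,\dots,b_{j-1})$ and write $b=b_j$. By (4),
$$G_t=(R_t+dP_t)+db,$$
with $d=d_t^-$ for $b<-P_t$ and $d=d_t^+$ for $b>-P_t$.

For $b$ different from all $-P_t$, let $n_{q,d}(b)$ be the total coefficient of the terms that agree near $b$ with the line $b\mapsto q+db$. Only finitely many lines occur, and
$$\sum_tc_t\delta_{G_t(v',b)}=\sum_{q,d}n_{q,d}(b)\,\delta_{q+db}.$$
Two distinct lines meet for at most one $b$, and cancellation is a closed condition. So the family cancels at $(v',b)$ for all $b$ if and only if every step function $n_{q,d}$ is zero.

The limit of $n_{q,d}$ at $\pm\infty$ is the mass that $\mathcal E_d^\pm$, evaluated at $v'$, puts at $q$. Its jump at $b_0$ is the mass that $\mathcal V_d$ puts at $(-b_0,q+db_0)$. A step function is zero exactly when all its jumps and either one of its two limits are zero. Both claims follow. ∎

### B.2 Lemmas (Technical)

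**Lemma B.2.** *Let the network be tame. If $(j,s)$ and $(j,s')$ are kinked and $y_{j,s}(w)\ne y_{j,s'}(w)$, then $P_{j,s}\ne P_{j,s'}$ on an open dense set.*

*Proof.* Let $l$ be the layer of $j$. The activation function of $j$ has at least two kinks. Under either (A) or (B), its pre-activation therefore has the form $\langle\psi(x),w_l\rangle$.

Since the two pre-activation values differ, $\psi$ takes different values on the two inputs. These values agree in the bias coordinates, so they differ in some coordinate of $u_l$. The tangents of layer $l-1$ do not depend on $u_l$. Hence $P_{j,s}-P_{j,s'}$ is a non-constant affine function of this coordinate, whatever the other coordinates are. This gives density, and openness follows from continuity. ∎

Call a $j$-family *uniform* if the vectors $a_1,\dots,a_j$ are the same in all its terms.

**Lemma B.3.** *Under (A), every cancelling $j$-family cancels trivially. Under (B), every cancelling uniform $j$-family cancels trivially.*

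*Proof.* We use induction on $j$, for all target dimensions at once. Under (B), the coefficient of $Z_{i,s}$ in $P_{j,s}$ is a weight and does not depend on $s$. So all the families formed below are again uniform in that case.

**Case $j=0$.** The maps are linear. Evaluate at a point where distinct maps take distinct values.

**Case $j>0$.** By Lemma B.2, there is an open dense set $O$ of points $v'$ with the following property: two kinked units of neuron $j$ with the same value of $P_{j,s}(v')$ sit at the same kink.

Fix $v'\in O$ and a point $(p,q)$. Consider the bent terms with $(P_t,R_t)(v')=(p,q)$, if there are any. They all have the same slopes $\alpha\ne\beta$. Let $\mu(a)$ be the sum of $c_t$ over those with $a_t=a$. Only nonzero $a$ occur. Since every $\mathcal V_d$ cancels by Lemma B.1,
$$\sum_a\mu(a)\,(\delta_{\beta a}-\delta_{\alpha a})=0. \tag{5}$$

We claim that $\mu=0$. Under (B), only one $a$ occurs, and the claim is immediate. Under (A), we have $|\alpha|\ne|\beta|$, and by symmetry we may assume $|\beta|>|\alpha|$. If $\mu\ne0$, choose $a$ of largest norm in its support. Every $a'$ in the support satisfies $\|\alpha a'\|<\|\beta a\|$, and $\beta a'=\beta a$ only if $a'=a$. So (5) has mass $\mu(a)\ne0$ at $\beta a$, a contradiction.

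Now fix a triple $(\alpha,\beta,a)$. By the claim, the bent terms with this triple, equipped with the maps $(P_t,R_t)$, form a $(j-1)$-family that cancels on $O$. By closedness it cancels everywhere, and by induction it cancels trivially. By (4), the triple and the map $(P_t,R_t)$ determine $G_t$. Summing over the triples, we find that the bent terms of the original family cancel trivially.

The straight terms therefore cancel on their own. Apply Lemma B.1 to them. For each $d$, the straight terms of direction $d$, equipped with the maps $R_t+dP_t$, cancel. By induction they cancel trivially. Since $G_t=(R_t+dP_t)+db_j$ for these terms, the straight terms of the original family also cancel trivially. ∎

### B.3 Theorems 3.2–3.4 (Main Proofs)

*Proof of Theorem 3.2.* Suppose that $\sum_Cc_C|Y_C|$ is linear. For a class $C$ at neuron $j$, put $P_C=Y_C-b_j$. Apply Lemma A.4 with the coefficient $c_C$ placed on one representative of each class. It shows that the $(j-1)$-family $(c_C,P_C)$ over the classes at neuron $j$ cancels. Under (B), this family is uniform. By Lemma B.3 it cancels trivially. Its maps are distinct, so every $c_C$ is zero. ∎

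*Proof of Theorems 3.3 and 3.4.* Twins belong to the same neuron, and by Lemma B.2 they sit at the same kink. So $J_\nu$, $m_\nu$, and $\lambda_\nu$ are constant on each class. With $g_C=\sum_{\nu\in C}g_\nu$, Lemma A.2 becomes
$$\Phi(v)-D^{\mathrm{AD}}F(w)\,v=\sum_Cg_C\big(J_C|Y_C(v)|+(m_C-\lambda_C)Y_C(v)\big). \tag{6}$$

If all $g_C$ vanish, Lemma A.1 shows that $F$ is differentiable and $DF(w)=D^{\mathrm{AD}}F(w)$.

Otherwise, choose a class $C$ with $g_C\ne0$ in the deepest possible layer. Expand each term $(m_{C'}-\lambda_{C'})Y_{C'}$ in (6) into coordinates and absolute values from earlier layers. The resulting coefficient of $|Y_C|$ is $g_CJ_C\ne0$. By Theorem 3.2, $\Phi$ is not linear, so $F$ is non-differentiable. ∎

## C Algorithms

### C.1 Theorem 3.5 (Main Proof)

This proof uses only Appendix A and the conclusion of Theorem 3.2. By that conclusion, the coordinates of $v$ and the functions $|Y_C|$ form a basis of a space $\mathcal B$ of dimension at most $W+kN$. By (3), $\mathcal B$ contains all tangents.

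**Deterministic test.** Compute the expansions of the tangents in this basis, layer by layer. The expansions of the $Y_\nu$ in a layer follow linearly from those of the preceding layer. Two kinked units are twins exactly when their expansions agree. This identifies the new basis elements, and $Z_\nu=m_\nu Y_\nu+J_\nu|Y_\nu|$ gives the next expansions. Finally, $F$ is differentiable exactly when $\Phi$ has coefficient zero on every $|Y_C|$.

Each coefficient is a sum over paths of products of $O(L)$ factors, each an entry of the local data or one of the $m_\nu,J_\nu$. All numbers therefore have polynomial bit length.

**Randomized test.** The first pass evaluates the tangents under the linear functional $\Lambda_0$ on $\mathcal B$ that sends the coordinates to their drawn values and every $|Y_C|$ to zero.

The second pass also evaluates a linear functional $\Lambda'$, with the same values on the coordinates. Indeed, by induction over layers, twins receive the same number $t$. They thus use the same value $h(l,t)$, which we take as $\Lambda'(|Y_C|)$. If $\Phi$ is linear, the two outputs agree.

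Suppose that $\Phi$ is not linear. Draw independent uniform $\xi_C\in[M]$ in advance, and use $\xi_C$ when a unit of $C$ requests a new value of $h$. This happens at most once per class, so the distribution of the run is unchanged. Let $\Lambda$ agree with $\Lambda_0$ on the coordinates and send $|Y_C|$ to $\xi_C$. The quantities
$$\Lambda(Y_C-Y_{C'})\quad(C\ne C'),\qquad(\Lambda-\Lambda_0)(\Phi)$$
are at most $(kN)^2$ nonzero linear forms in the independent variables $(v,\xi)$. Each vanishes with probability at most $1/M$. If none vanishes, induction over layers shows that every class requests a new value and that $\Lambda'=\Lambda$. The two outputs then differ. ∎

### C.2 Theorem 3.6 (Main Proof)

Compute the adjoints with $\lambda_\nu=m_\nu$. By Lemmas A.1, A.2, and A.4, $F$ is differentiable exactly when, for each neuron $j$, the $(j-1)$-family $(g_\nu J_\nu,P_\nu)$ over its kinked units cancels. Each such family has at most $k$ terms.

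We test cancellation recursively, discarding empty families. A $0$-family consists of linear maps, so it cancels exactly when it cancels trivially. For $j\ge1$, Lemma B.1 replaces a $j$-family by the following *children*: for each direction $d$ that occurs, the family $\mathcal V_d$ and the shorter of $\mathcal E_d^-,\mathcal E_d^+$, which we call $\mathcal E_d$. A family with $n$ terms has at most $4n$ children, each with at most $n$ terms.

Call a child *large* if it has more than $2n/3$ terms. We show that the children can be chosen so that at most one is large. Let $n_1$ be the number of bent terms, and let $s_d$ be the number of straight terms of direction $d$. Then
$$|\mathcal V_d|\le n_1,\qquad\sum_d|\mathcal V_d|=2n_1,\qquad|\mathcal E_d|\le s_d+\tfrac12|\mathcal V_d|.$$

**Case $n_1\le2n/3$.** No $\mathcal V_d$ is large. Since $\sum_d|\mathcal E_d|\le n$, at most one $\mathcal E_d$ is large.

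**Case $n_1>2n/3$.** We have $|\mathcal E_d|\le n-n_1/2<2n/3$, and at most two $\mathcal V_d$ are large. Suppose that both $\mathcal V_d$ and $\mathcal V_{d'}$ are large. Keep $\mathcal V_d$ and replace $\mathcal V_{d'}$ by the concatenation of the two, which gives an equivalent pair of conditions.

At least $|\mathcal V_d|+|\mathcal V_{d'}|-n$ bent terms contribute to both lists. Each contributes the same map with opposite coefficients, so both copies can be deleted from the concatenation. What remains has at most $2n-|\mathcal V_d|-|\mathcal V_{d'}|<2n/3$ terms.

The recursion tree has depth at most $N$, and any path in it takes at most $\log_{3/2}k$ steps to children that are not large. A node is determined by its depth and the list of these steps. Hence the tree has at most
$$(N+1)(4kN+1)^{\log_{3/2}k}$$
nodes.

In one step, the coefficient matrix of a map either gains a row of local data, or has multiples of one column added to its other columns. Each multiplier is a product of two entries of the local data. After at most $N$ steps, all dimensions and bit lengths are still polynomial in $S$. Since $kN\le S$, the total time is $S^{O(1+\log k)}$. ∎

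## D Shared Bias Parameters

### D.1 Lemmas (Basic)

**Lemma D.1.** *NonDiff is in NP.*

*Proof.* Let $e_1,\dots,e_W$ be the standard basis. By positive homogeneity, $\Phi$ is nonlinear exactly when
$$\pm\Big(\Phi(v)-\sum_iv_i\Phi(e_i)\Big)\ge1$$
for some $v$ and some sign. Guess this sign and a weak sign for each $Y_\nu(v)$. By (3), the remaining question is the feasibility of a linear system of polynomial size. ∎

Both reductions start from Max-Cut. Given a graph $([n],E)$ and an integer $0\le\kappa\le|E|$, it is NP-complete to decide whether the maximum cut size $\kappa^*$ exceeds $\kappa$ (Garey et al., 1976). A convex function on a cube attains its maximum at a vertex. So, for every closed bounded interval $I$,
$$\max_{t\in I^n}\sum_{\{i,j\}\in E}|t_i-t_j|=\kappa^*\cdot\mathrm{length}(I). \tag{7}$$

We use the functions
$$\Delta(b,q)=\mathrm{ReLU}(b+q)-\mathrm{ReLU}(b),$$
$$H(b,q)=\Delta(b,q)+\Delta(b,-q)=\mathrm{ReLU}(|q|-|b|).$$
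We have $\Delta(b,q)\le\mathrm{ReLU}(q)$, with equality at $b=0$. For $q\ge0$, the function $\Delta(\cdot,q)$ is nondecreasing with range $[0,q]$. We also use that a nonnegative function is linear only if it is zero.

### D.2 Theorem 4.1 (Main Proof)

**Case $r=1$.** The network satisfies (A), so Theorem 3.5 applies.

**Case $rk\le3$.** Suppose that $\sum_Cc_C|Y_C|$ is linear, and fix a bias $b$. By Lemma A.4, the family $(c_C,Y_C-b)$ over the classes that use $b$ and have $c_C\ne0$ cancels. It has at most three terms, and no term can be alone at its point. So all its terms coincide at every $v$.

Distinct classes have distinct maps, and a single term cannot cancel. The family is therefore empty. Thus the conclusion of Theorem 3.2 holds, and the deterministic test of Appendix C.1 applies.

**Case $r=k=2$.** We construct a network whose only parameters are biases. We take $w=0$ and the two inputs $x=0$ and $x=1$.

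Let $q$ be an affine function of the preceding layer. Two neurons sharing a bias $b$ can compute $\mathrm{ReLU}(b+q)$ and $\mathrm{ReLU}(b)$, which makes $\Delta(b,q)$ available to the next layer. If $q\ge0$ at $w=0$, then $\Delta(b+1,q)=q$ near $w=0$. So a pair of neurons can also carry such a value unchanged through a layer.

The five layers are as follows.

1. Compute $e=\mathrm{ReLU}(b_0)$.
2. Compute $t_i=\Delta(b_i,e)$ for $i\in[n]$.
3. Compute $s_{ij}=\Delta(b_{ij},t_i-t_j)$ for each ordered pair $(i,j)$ with $\{i,j\}\in E$. Put $\Gamma=\kappa e-\sum s_{ij}$.
4. Compute $A=\mathrm{ReLU}(c+\Gamma+x)$ and $B=\mathrm{ReLU}(c)$, with shared bias $c$.
5. Output $\mathrm{ReLU}(c'+A-x+B)$ and $\mathrm{ReLU}(c'+A-x)$, with shared bias $c'$.

Additional pairs carry $x$ through layers 1–4 and $e$ through layers 2–3.

All outputs vanish at $w=0$. Let $F$ be half the sum of squared errors, with target $(-1,1)$ for $x=0$ and target $(1,-1)$ for $x=1$. Near $w=0$, the value $A-x$ equals $\mathrm{ReLU}(c+\Gamma)$ for $x=0$ and $c+\Gamma$ for $x=1$. The formulas in steps 1–3 are positively homogeneous, so they equal their own tangents. Hence
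$$\Phi=\Delta\big(c'+\mathrm{ReLU}(c+\Gamma),\,\mathrm{ReLU}(c)\big)-\Delta\big(c'+c+\Gamma,\,\mathrm{ReLU}(c)\big),$$
which is nonnegative by monotonicity of $\Delta$.

If $\Gamma\ge0$, the two terms both vanish for $c\le0$ and are equal for $c>0$. If $\Gamma<0$, the choice $c=-\Gamma/2$ and $c'=0$ gives $\Phi=c>0$. Thus $F$ is non-differentiable exactly when $\Gamma$ takes a negative value.

For fixed $e\ge0$, the $t_i$ range independently over $[0,e]$. For fixed $t$, the largest value of $s_{ij}+s_{ji}$ is $|t_i-t_j|$. By (7), the minimum of $\Gamma$ for this $e$ is $e(\kappa-\kappa^*)$. So $F$ is non-differentiable exactly when $\kappa^*>\kappa$.

**Remaining cases.** For $r\ge2$ and $k\ge2$, add copies of the input $x=0$ with target $(0,0)$. They contribute nothing to $\Phi$. For $r\ge4$ and $k=1$, place two copies of the network side by side with common biases, and use the single input $(0,1)$. Lemma D.1 completes the proof. ∎

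### D.3 Theorem 4.2 (Main Lemma)

Let $\theta\in\mathbb R^d$, and let $\mathcal X_0$ be the set of linear forms $\langle\theta,x\rangle$ with $x\in\{-4,\dots,4\}^d$. For $l=1,2,3$, let $\mathcal X_l$ be the set of finite sums of expressions
$$\mathrm{ReLU}(b_l+f)-\mathrm{ReLU}(b_l+f'),\qquad f,f'\in\mathcal X_{l-1}.$$
Each $\mathcal X_l$ contains $0$. For $l\ge1$, it is closed under sums and differences.

**Lemma D.2.** *Given an expression $f\in\mathcal X_3$, one can construct in polynomial time an instance as in Theorem 4.2 with $\Phi=f+b_4$, where $b_4$ is the output bias.*

*Proof.* Pad with zero summands so that every sum in the expression has the same number $m$ of summands. The expression is then a tree with $(2m)^3$ leaves $\langle\theta,x\rangle$. Concatenate their vectors $x$, in order, to form the input.

The first layer has the zero kernel of length $d$. The second and third layers and the output layer have the kernel $(1,-1,\dots,1,-1)$ of length $2m$. Each stride equals the kernel length, and all biases are zero. The loss is $\frac12(z+1)^2$, where $z$ is the output.

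At this parameter, all pre-activations vanish. Perturbations of the later kernels multiply zero activations, so they do not appear in (3). Let $\theta$ be the perturbation of the first kernel. By (3), each pre-activation tangent in layer $l$ is $b_l$ plus the corresponding subexpression in $\mathcal X_{l-1}$. The derivative of the loss at $z=0$ is $1$, so $\Phi=f+b_4$. ∎

### D.4 Theorem 4.2 (Main Proof)

By Lemmas D.1 and D.2, it suffices to construct a nonnegative $f\in\mathcal X_3$ of polynomial size that is nonzero exactly when $\kappa^*>\kappa$.

**Step 1: encoding the cut.** Let $\theta=(\theta_0,\dots,\theta_n)$, and put
$$p_i=|\theta_i+\theta_0|+|\theta_i-\theta_0|-|2\theta_0|=2\,\mathrm{ReLU}(|\theta_i|-|\theta_0|),$$
$$\Psi(\theta)=\kappa|2\theta_0|+\sum_{\{i,j\}\in E}\big(p_i+p_j-|\theta_i-\theta_j|\big).$$
Clamping $\theta_i$ to $[-|\theta_0|,|\theta_0|]$ moves it by $p_i/2$ and makes $p_i$ zero. So clamping does not increase $\Psi$. By (7), the minimum of $\Psi$ for fixed $\theta_0$ is $2|\theta_0|(\kappa-\kappa^*)$. Thus $\Psi$ takes a negative value exactly when $\kappa^*>\kappa$.

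Write $\Psi=\sum_{a=1}^m\varepsilon_a|s_a(\theta)|$. Here $m=\kappa+7|E|$, $\varepsilon_a=\pm1$, and each $s_a$ is a linear form with integer coefficients in $[-2,2]$.

**Step 2: absorbing the first bias.** Define $\eta,\Gamma\in\mathcal X_1$ by
$$\eta=\sum_aH(b_1,s_a),$$
$$\Gamma=\sum_a\varepsilon_aH(b_1,s_a)+m\sum_a\big(H(b_1,2s_a)-2H(b_1,s_a)\big).$$
Each summand of the last sum is nonnegative, and equals $|b_1|$ if $|s_a|\ge|b_1|$.

If $|s_a|\le|b_1|$ for all $a$, the first sum in $\Gamma$ vanishes, so $\Gamma\ge0$. Otherwise the second part of $\Gamma$ is at least $m|b_1|$. Since $H(b_1,s_a)$ differs from $|s_a|$ by at most $|b_1|$, we then have $\Gamma\ge\Psi$.

Hence, if $\Psi\ge0$ everywhere, then $\Gamma\ge0$ everywhere. If instead $\Psi(\theta)<0$, then at $b_1=0$ we have $\Gamma=\Psi(\theta)$ and $-\eta\le\Gamma<0$.

**Step 3: detecting the sign.** Define the nonnegative functions
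$$Q_1=H(b_2,\eta),\qquad Q_2=H(b_2+\Gamma+2\eta,\eta),$$
both of which lie in $\mathcal X_2$. They are both positive exactly when $|b_2|<\eta$ and $|b_2+\Gamma+2\eta|<\eta$. Such a $b_2$ exists exactly when $-4\eta<\Gamma<0$. By Steps 1 and 2, $Q_1$ and $Q_2$ can be positive simultaneously if and only if $\kappa^*>\kappa$.

Finally, put
$$f=\Delta(b_3+Q_2,Q_1)-\Delta(b_3,Q_1)\in\mathcal X_3.$$
By monotonicity, $f\ge0$. It vanishes whenever $Q_1=0$ or $Q_2=0$, and it equals $\min\{Q_1,Q_2\}$ at $b_3=-\max\{Q_1,Q_2\}$. So $f$ is nonzero exactly when $\kappa^*>\kappa$, as required. ∎
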